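\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\UU}{\mathbb U}
\newcommand{\XX}{\mathbb X}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Op}{\mathcal O_p}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Convergence Theorem for\\ Factor Augmented Matrix Regression}
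\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Fan and Zhu for factor-augmented matrix regression with a low-rank coefficient. Their argument passes through several limit theorems for the estimated loadings. We replace these by one second-moment bound, which handles the least squares loadings, their block averages and the factor coefficient. We obtain their bound for the low-rank coefficient with a constant four times smaller. Their rate for the factor coefficient is false in the generality in which it is stated. We prove a corrected rate that reduces to theirs under the scaling used in their proof, and a Gaussian example shows that the correction is necessary.
\end{abstract}

\noindent{\it Keywords:} Matrix factor models; Diversified projections; Nuclear norm; Restricted strong convexity; Errors in variables.

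\section{Introduction}

A matrix-valued covariate, such as a table of economic indicators by country, is often driven by a few latent factors. The factor-augmented matrix regression (FAMAR) of \citet{CFZ}, henceforth CFZ, lets the factors and the idiosyncratic remainder act separately on a scalar response:
\begin{equation}\label{eq:model}
\begin{cases}
y_i=\langle A^*,F_i\rangle+\langle B^*,U_i\rangle+\eps_i,\\
X_i=R^*F_iC^{*\top}+U_i,
\end{cases}\qquad i=1,\dots,n.
\end{equation}
Only $y_i$ and $X_i\in\RR^{p_1\times p_2}$ are observed, and the factor $F_i$ has fixed size $k_1\times k_2$. Put $p=p_1p_2$, $\rho=\|A^*\|_F$ and $r=\rank(B^*)$. CFZ estimate $F_i$, up to invertible transformations $H_1,H_2$, and $U_i$. They then run a regression with nuclear norm penalty $\lambda_n\|B\|_*$. Their main result, Theorem 12, asserts that
\begin{align}
\|H_1^\top\hat AH_2-A^*\|_F&=\Op\big(\rho/\sqrt{np}\big),\label{eq:cfzA}\\
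\|\hat B-B^*\|_F&\le 2\kappa^{-1}\lambda_n\big(2\sqrt{k_1\wedge k_2}+6\sqrt{2r}\big).\label{eq:cfzB}
\end{align}
It assumes $n\ll p^2$ and regularity conditions on the factor model. For \eqref{eq:cfzB} it also assumes that $(p_1\vee p_2)/n<C_0$, that $\lambda_n$ dominates the score, and that the true design has restricted curvature $\kappa>2C_1(C_0+1)$. All references to CFZ concern the arXiv version of May 2024.

Their proof first derives a matrix normal limit for least squares loadings (Lemmas 27 and 28, Proposition 26). It deduces a second limit for the block averages (Theorem 9), and then entrywise rates (Theorem 10). A seven-term expansion of the residual error finally allows an analysis with observed factors (Theorem 29, Lemma 32) to be repeated with estimated ones.

Our proof uses no limit law. Apart from the regression noise, every least squares error that we need is \emph{exactly} the coefficient obtained by regressing some linear functions of $U_i$ on the estimated factors. These functions do not depend on the main sample, so one computation of a mean and a variance bounds all of them (Lemma \ref{lem:key}). Block averaging only shrinks their norms. One convexity inequality then finishes the proof for both coefficients. No result of CFZ is used.

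The bound \eqref{eq:cfzA} cannot be proved as printed. The last step of its proof (CFZ, Appendix F.1) uses
\begin{equation}\label{eq:scaling}
\rho\asymp p,\qquad \|B^*\|_*=O(1),\qquad n=O(p).
\end{equation}
The first two conditions are brought in at that step, and the third is needed to discard a term of relative size $1/p$. None appears in the theorem. We prove a bound free of these conditions, recover \eqref{eq:cfzA} under \eqref{eq:scaling}, and show that \eqref{eq:cfzA} fails in general.

Several ingredients are known. Diversified projections and their exact error formula are due to \citet{FL}, and the two-sided version to \citet{HZZ}. Pre-trained projections are used by \citet{FG}, and \citet{FLY} study the vector counterpart of \eqref{eq:model}. Our cone argument is that of \citet{NW}, with the decomposition of \citet{RFP}. We start it from the subgradient condition, as in \citet{KLT}, and transfer curvature to the estimated design by the triangle inequality, as CFZ do. The comparison of $\|\hat B\|_*$ with $3\|B^*\|_*$ adapts the slow-rate argument for the Lasso \citep{BG}. A bias of order $1/p$ from estimated factors is familiar for principal components \citep{BN,GP}. Recently, \citet{HGT} have treated weak matrix factors in a regression without the term $\langle B^*,U_i\rangle$. We know of no other proof of the theorem of CFZ.

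Section \ref{sec:method} defines the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The complete proof is in Appendices \ref{app:factor} and \ref{app:reg}, and the counterexamples are in Appendix \ref{app:ex}.

\section{Factor-Augmented Matrix Regression}\label{sec:method}

Given estimates $\hat F_i,\hat U_i$ and $\lambda_n>0$, take any
\begin{equation}\label{eq:program}
(\hat A,\hat B)\in\argmin_{A,B}\Big\{\frac1{2n}\sum_{i=1}^n\big(y_i-\langle A,\hat F_i\rangle-\langle B,\hat U_i\rangle\big)^2+\lambda_n\|B\|_*\Big\}.
\end{equation}
Blackboard letters stack vectorized observations. For instance, the $i$-th row of $\XX\in\RR^{n\times p}$ is $\vect(X_i)^\top$.

\paragraph{Pre-trained projection.}
The weights $W_j\in\RR^{p_j\times k_j}$ are computed from an independent sample of size $n'$. Their columns are the leading eigenvectors of its row and column second-moment matrices, scaled to length $\sqrt{p_j}$. Set
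\[
\hat F_i=p^{-1}W_1^\top X_iW_2,\qquad H_1=p_1^{-1}W_1^\top R^*,\qquad H_2=p_2^{-1}W_2^\top C^*.
\]
Then $\bar F_i=H_1^{-1}\hat F_iH_2^{-\top}$ estimates $F_i$. The loadings that go with $\hat F_i$ are $\mathring R=R^*H_1^{-1}$ and $\mathring C=C^*H_2^{-1}$. Let $\mu_R$ and $\mu_C$ be the means of their entries.

\paragraph{Block-wise averaging.}
The least squares estimator of $\mathring\Gamma=\mathring C\otimes\mathring R$ is $\tilde\Gamma=\XX^\top\hat\FF(\hat\FF^\top\hat\FF)^{-1}$. Its block averages are $\hat R=S_1^\top\tilde\Gamma T_1$ and $\hat C=S_2^\top\tilde\Gamma T_2$, where
\[
S_1=\frac{\one_{p_2}\otimes I_{p_1}}{p_2},\quad T_1=\frac{\one_{k_2}\otimes I_{k_1}}{k_2},\quad
S_2=\frac{I_{p_2}\otimes\one_{p_1}}{p_1},\quad T_2=\frac{I_{k_2}\otimes\one_{k_1}}{k_1}.
\]
The same operations send $\mathring\Gamma$ to $\mu_C\mathring R$ and $\mu_R\mathring C$. Let $\hat\mu$ be the mean of the entries of $\tilde\Gamma$, which is also the mean entry of $\hat R$ and of $\hat C$, and put $\hat\Gamma=\hat\mu^{-1}\hat C\otimes\hat R$. (Display (12) of CFZ divides by $\hat\mu$ twice. We divide once, as the proof of their Theorem 10 does, since $\hat\mu$ already estimates $\mu_R\mu_C$.) There are two choices of residuals:
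\[
\text{\it OLS:}\quad\hat\UU=\XX-\hat\FF\tilde\Gamma^\top,\qquad\qquad
\text{\it averaged:}\quad\hat\UU=\XX-\hat\FF\hat\Gamma^\top.
\]
CFZ use the first in proving \eqref{eq:cfzA}, and the second in defining the method and proving \eqref{eq:cfzB}. We treat both.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Throughout, $n,p_1,p_2\to\infty$. The parameters $A^*,B^*,R^*,C^*$ are deterministic and may vary with the dimensions. Write $f_i=\vect(F_i)$ and $u_i=\vect(U_i)$.

\begin{assumption}\label{as:main}
\begin{enumerate}[label=(\alph*)]
\item The pairs $(f_i,u_i)$ are i.i.d.\ and independent of $(W_1,W_2)$, and $\EE f_iu_i^\top=0$. For a constant $K$ and all vectors $x,v$,
\[
\EE(f_i^\top x)^4\le K^4\|x\|^4,\qquad \EE(u_i^\top v)^4\le K^4\|v\|^4.
\]
\item $\|R^*\|_F=O(\sqrt{p_1})$, $\|C^*\|_F=O(\sqrt{p_2})$ and $\|W_j\|_F=O(\sqrt{p_j})$. The inverses of $H_1$, $H_2$ and $\FF^\top\FF/n$ exist with probability tending to one and are $\Op(1)$.
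\item $\|\hat\FF^\top\eps\|=\Op(\sqrt n)$.
\item When averaged residuals are used, $(\mu_R\mu_C)^{-1}=\Op(1)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (a) and (b) follow from the hypotheses of CFZ, namely their Definition 4 and Assumptions 5, 6(a), 19, 20(b) and 22(b,d). In particular, Assumption 19 makes $f_i$ and $u_i$ bounded linear images of vectors with independent centered sub-Gaussian entries, which gives the fourth moments. The centered limit in Assumption 22(d) expresses $\EE f_iu_i^\top=0$.

Parts (c) and (d) are used in their proof without being listed. Their Appendix F.1 takes (c) for granted. It holds, for example, if the errors are independent and centered with bounded variances, given all other variables in the factor model. The proof of their Theorem 10 treats the reciprocals of the means in (d) as bounded.
\end{remark}

\subsection{Statistical Convergence of FAMAR Coefficients}

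Let $P_1,P_2$ be the orthogonal projections onto the column and row spaces of $B^*$. For $B\in\RR^{p_1\times p_2}$, put $B''=(I-P_1)B(I-P_2)$ and $B'=B-B''$.

\begin{definition}[Adjusted-RSC; CFZ, Definition 11 and Appendix E]
The true design $\cG(A,B)=\FF\vect(A)+\UU\vect(B)$ satisfies adjusted restricted strong convexity with constant $\kappa>0$ if
\[
\frac1{2n}\|\cG(A,B)\|^2\ge\kappa\big(\|A\|_F^2+\|B\|_F^2\big)
\quad\text{whenever}\quad\|B''\|_*\le3\|B'\|_*+\|A\|_*.
\]
\end{definition}

With $\bar\eps_i=y_i-\langle A^*,\bar F_i\rangle-\langle B^*,\hat U_i\rangle$, define the scores and the design error by
\[
Z_A=\frac1n\sum_{i=1}^n\bar\eps_i\bar F_i,\qquad Z_B=\frac1n\sum_{i=1}^n\bar\eps_i\hat U_i,\qquad
\delta^2=\frac{\|\bar\FF-\FF\|_F^2+\|\hat\UU-\UU\|_F^2}{n}.
\]
Let $\cE$ be the event that adjusted-RSC holds with constant $\kappa$ and that
\[
\kappa\ge2\delta^2,\qquad\lambda_n\ge2\big(\|Z_A\|_2\vee\|Z_B\|_2\big).
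\]
The last inequality is exactly the tuning condition of CFZ. Finally, set
\[
\Delta_A=H_1^\top\hat AH_2-A^*,\qquad\Delta_B=\hat B-B^*,
\]
\[
\omega=\frac1{\sqrt n}+\frac1{\sqrt p},\qquad
\alpha=\frac1{\sqrt n}+\omega\Big(\frac\rho{\sqrt p}+\|B^*\|_F\Big).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:main} holds.
\begin{enumerate}[label=(\alph*)]
\item With OLS residuals and any $\lambda_n$, $\|\Delta_A\|_F=\Op(\alpha)$.
\item With averaged residuals, $\delta^2=\Op\big(1+(p_1\vee p_2)/n\big)$.
\item With either choice of residuals, on $\cE$,
\[
\big(\|\Delta_A\|_F^2+\|\Delta_B\|_F^2\big)^{1/2}\le\kappa^{-1}\lambda_n\big(\sqrt{k_1\wedge k_2}+3\sqrt{2r}\big).
\]
\item With averaged residuals and $\kappa^{-1}=\Op(1)$, $\ \|\Delta_A\|_F\,\one_{\cE}=\Op\big(\alpha+\omega\sqrt p\,\|B^*\|_*\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovering \eqref{eq:cfzB}]
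The constant $C_1$ of CFZ is specified in their Appendix F.2 by the inequality $\delta^2\le C_1\{1+(p_1\vee p_2)/n\}$. Part (b) supplies such a constant at any prescribed confidence level. Their hypotheses $(p_1\vee p_2)/n<C_0$ and $\kappa>2C_1(C_0+1)$ then give $\kappa\ge2\delta^2$. So part (c) yields \eqref{eq:cfzB} with its right side divided by four. The condition $n\ll p^2$ is not needed.
\end{remark}

\begin{remark}[Recovering \eqref{eq:cfzA}]
Let $n=O(p)$, so that $\omega\asymp n^{-1/2}$. Part (a) gives \eqref{eq:cfzA} whenever $\rho\gtrsim\sqrt p\,(1+\|B^*\|_F)$. Part (d) gives it on $\cE$ whenever $\rho\gtrsim\sqrt p+p\|B^*\|_*$. Both ranges contain \eqref{eq:scaling}. The argument of CFZ for $\hat A$ relies on $\hat\FF^\top\hat\UU=0$, so it does not apply to averaged residuals. Part (d) covers that case, at the price of using the curvature and tuning hypotheses that they impose only for $\hat B$.
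\end{remark}

\subsection{Necessity of the Corrections}

Call the following the \emph{Gaussian model}. Take $k_1=k_2=1$, $p_1=p_2=m$ and $R^*=C^*=\one_m$. Let the $F_i$ and all entries of the $U_i$ be independent standard normal variables. Since $\EE X_iX_i^\top=\EE X_i^\top X_i=m\one_m\one_m^\top+mI_m$, the weights converge to $\one_m$ as $n'\to\infty$, after a choice of signs. Take $n'$ so large that $\|W_j-\one_m\|\to0$ in probability as $m\to\infty$.

\begin{proposition}\label{prop:lower}
In the Gaussian model, let $B^*=0$ and let the $\eps_i$ be standard normal, independent of each other and of everything else. Use OLS residuals, or averaged residuals with $\lambda_n$ so large that $\hat B=0$. Then, for all large $n$ and $m$, with probability at least $0.15$,
\[
|\Delta_A|\ge\frac\alpha2=\frac12\Big(\frac1{\sqrt n}+\frac\rho{\sqrt{np}}+\frac\rho p\Big).
\]
\end{proposition}

Thus the dependence of $\alpha$ on $n,p,\rho$ is sharp, and \eqref{eq:cfzA} fails when $\rho=1$. It also fails when $\rho=p$ and $p\ll n\ll p^2$, where the error does not tend to zero.

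\begin{remark}\label{rem:C1}
Since $\delta$ need not tend to zero, the lower bound on $\kappa$ inherited from CFZ is a real restriction. It cannot simply be dropped: Appendix \ref{app:ex} shows that \eqref{eq:cfzB} is false if $C_1$ is read as an arbitrary positive constant.
\end{remark}

\section{Conclusion}\label{sec:conc}

The convergence of low-rank FAMAR follows from a second-moment bound and a convexity inequality. Fourth moments of the covariates suffice, and no relation between $n$ and $p$ is needed once the bias $\rho/p$ is retained. Limit laws for the loadings remain relevant to inference, but the coefficient bounds do not depend on them.

\begin{thebibliography}{99}\small
\bibitem[Bai and Ng(2006)]{BN} Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.
\bibitem[B\"uhlmann and van de Geer(2011)]{BG} B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
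\bibitem[Chen, Fan and Zhu(2024)]{CFZ} Chen, E. Y., Fan, J. and Zhu, X. (2024). Factor augmented matrix regression. arXiv:2405.17744.
\bibitem[Fan and Gu(2024)]{FG} Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Fan and Liao(2022)]{FL} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924.
\bibitem[Fan, Lou and Yu(2024)]{FLY} Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? \emph{J. Amer. Statist. Assoc.} 119, 1076--1088.
\bibitem[Gon\c{c}alves and Perron(2014)]{GP} Gon\c{c}alves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{J. Econometrics} 182, 156--173.
\bibitem[He, Zhao and Zhou(2023)]{HZZ} He, Y., Zhao, R. and Zhou, W.-X. (2023). An efficient iterative least squares algorithm for large-dimensional matrix factor model via random projection. arXiv:2301.00360.
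\bibitem[Hou, Gao and Tsay(2026)]{HGT} Hou, W., Gao, Z. and Tsay, R. S. (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.
\bibitem[Koltchinskii, Lounici and Tsybakov(2011)]{KLT} Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.
\bibitem[Negahban and Wainwright(2011)]{NW} Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39, 1069--1097.
\bibitem[Recht, Fazel and Parrilo(2010)]{RFP} Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review} 52, 471--501.
\end{thebibliography}

\appendix
\begin{center}\large\bf SUPPLEMENTARY MATERIAL\end{center}

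\section{Notations}

The Euclidean, operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $Q$ of full column rank, $Q^+=(Q^\top Q)^{-1}Q^\top$. For a possibly random $s\ge0$, $\Op(s)$ means $s\cdot\Op(1)$. We ignore events of vanishing probability on which an inverse fails to exist. Put
\[
a=\vect(A^*),\qquad b=\vect(B^*),\qquad\Gamma=C^*\otimes R^*,\qquad H=H_2\otimes H_1,
\]
\[
L=p^{-1}(W_2\otimes W_1)H^{-\top},\qquad N=I_p-L\Gamma^\top.
\]
Assumption \ref{as:main}(b) shows that $H_1,H_2,H$ and their inverses are $\Op(1)$, and hence that
\begin{equation}\label{eq:sizes}
\|L\|_F=\Op(p^{-1/2}),\qquad\|L\Gamma^\top\|_F=\Op(1),\qquad\|N\|_2=\Op(1).
\end{equation}

\section{Analysis of the Projection and the Block Averages}\label{app:factor}

By definition $\bar\FF=\hat\FF H^{-\top}=\XX L$, $\ \Gamma^\top L=I$ and $\hat\FF\mathring\Gamma^\top=\bar\FF\Gamma^\top$. The model \eqref{eq:model} therefore gives three exact identities:
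\begin{equation}\label{eq:exact}
\bar\FF=\FF+\UU L,\qquad\XX=\hat\FF\mathring\Gamma^\top+\UU N,\qquad y=\bar\FF a+\UU(b-La)+\eps.
\end{equation}
Each contains $\UU$ multiplied by a matrix that depends only on the weights. The next lemma, proved at the end of this section, handles all such terms.

\begin{lemma}\label{lem:key}
The matrix $\bar\FF^\top\bar\FF/n$ and its inverse are $\Op(1)$. If $M$ is a function of $(W_1,W_2)$ with $p$ rows and any number of columns, then
\[
\|\UU M\|_F=\Op(\sqrt n\,\|M\|_F),\qquad\|\bar\FF^+\UU M\|_F=\Op(\omega\|M\|_F).
\]
The same statements hold with $\hat\FF$ in place of $\bar\FF$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By \eqref{eq:exact}, $(\tilde\Gamma-\mathring\Gamma)^\top=\hat\FF^+\UU N$. Apply Lemma \ref{lem:key} with $M=N$, $NS_1$ and $NS_2$. Since $\|S_1\|_F^2=p_1/p_2$, $\|S_2\|_F^2=p_2/p_1$ and $\|T_j\|_2\le1$, we get
\begin{equation}\label{eq:ols}
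\|\tilde\Gamma-\mathring\Gamma\|_F=\Op(\omega\sqrt p),\qquad
\frac{\|\hat R-\mu_C\mathring R\|_F}{\sqrt{p_1}}+\frac{\|\hat C-\mu_R\mathring C\|_F}{\sqrt{p_2}}=\Op(\theta),
\end{equation}
where $\theta=\omega/\sqrt{p_1\wedge p_2}\to0$. Averaging the entries of $\hat R-\mu_C\mathring R$ gives $\hat\mu-\mu_R\mu_C=\Op(\theta)$. By Assumption \ref{as:main}(d), the three factors in
\[
\hat\Gamma/\sqrt p=\hat\mu^{-1}\,(\hat C/\sqrt{p_2})\otimes(\hat R/\sqrt{p_1})
\]
are thus within $\Op(\theta)$ of $(\mu_R\mu_C)^{-1}$, $\mu_R\mathring C/\sqrt{p_2}$ and $\mu_C\mathring R/\sqrt{p_1}$. These targets have norms $\Op(1)$ and product $\mathring\Gamma/\sqrt p$. The Frobenius norm is multiplicative under $\otimes$, so
\begin{equation}\label{eq:avg}
\|\hat\Gamma-\mathring\Gamma\|_F=\Op(\theta\sqrt p)=\Op(\omega\sqrt{p_1\vee p_2}).
\end{equation}
Finally, \eqref{eq:exact} gives $\bar\FF-\FF=\UU L$ and $\hat\UU-\UU=\hat\FF(\mathring\Gamma-\hat\Gamma)^\top-\UU L\Gamma^\top$. Lemma \ref{lem:key}, \eqref{eq:sizes} and \eqref{eq:avg} yield
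\[
\delta^2=\Op\big(p^{-1}+\omega^2(p_1\vee p_2)+1\big)=\Op\big(1+(p_1\vee p_2)/n\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
All expectations, and Markov's inequality, are conditional on $(W_1,W_2)$, so that $L$ and $M$ are fixed. Assumption \ref{as:main}(a) gives $\EE\|\UU M\|_F^2\le nK^2\|M\|_F^2$, which proves the first displayed bound. With $M=L$, it shows that $\|\bar\FF-\FF\|_F=o_p(\sqrt n)$. The singular values of $\FF/\sqrt n$ are bounded above and away from zero in probability, by Assumption \ref{as:main}(a,b). Hence so are those of $\bar\FF/\sqrt n$.

Let $\ell$ be the $j$-th column of $L$ and let $v$ be a column of $M$. The corresponding entry of $\bar\FF^\top\UU M/n$ is the average of the i.i.d.\ variables
\[
(f_{ij}+u_i^\top\ell)\,(u_i^\top v).
\]
By $\EE f_iu_i^\top=0$ and Cauchy--Schwarz, their mean has absolute value at most $K^2\|\ell\|\|v\|$. Their variance is at most $K^4(1+\|\ell\|)^2\|v\|^2$, by Cauchy--Schwarz and Minkowski's inequality. Summing over the entries gives
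\[
\EE\big\|\bar\FF^\top\UU M/n\big\|_F^2\le k_1k_2K^4\Big\{\|L\|_F^2+\frac{(1+\|L\|_F)^2}n\Big\}\|M\|_F^2.
\]
The expression in braces is $\Op(\omega^2)$ by \eqref{eq:sizes}. Apply Markov's inequality and multiply by $(\bar\FF^\top\bar\FF/n)^{-1}$ to get the second bound. The statements for $\hat\FF$ follow from $\hat\FF=\bar\FF H^\top$ and $\hat\FF^+=H^{-\top}\bar\FF^+$.
\end{proof}

\section{FAMAR-LowRank with Estimated Factors}\label{app:reg}

Write $\bar\cG(A,B)=\bar\FF\vect(A)+\hat\UU\vect(B)$, $\ \Delta=(\Delta_A,\Delta_B)$ and $\|\Delta\|^2=\|\Delta_A\|_F^2+\|\Delta_B\|_F^2$. By \eqref{eq:program}, the pair $(H_1^\top\hat AH_2,\hat B)$ minimizes $\|y-\bar\cG(A,B)\|^2/(2n)+\lambda_n\|B\|_*$. Its residual vector is $\bar\eps-\bar\cG\Delta$.

\subsection{Consistency of $\hat B$}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Work on $\cE$. At the minimizer, the negative gradient of the loss is a subgradient of the penalty. Testing it at $(A^*,B^*)$ gives
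\[
\lambda_n\|B^*\|_*\ge\lambda_n\|\hat B\|_*-n^{-1}\langle\bar\eps-\bar\cG\Delta,\bar\cG\Delta\rangle.
\]
Since $\langle Z_B,\Delta_B\rangle\le\lambda_n\|\Delta_B\|_*/2$, it follows that
\begin{equation}\label{eq:basic}
\frac1n\|\bar\cG\Delta\|^2\le\langle Z_A,\Delta_A\rangle+\frac{\lambda_n}2\tau,\qquad
\tau:=\|\Delta_B\|_*+2\|B^*\|_*-2\|\hat B\|_*.
\end{equation}
The matrices $B^*$ and $\Delta_B''$ have orthogonal column spaces and orthogonal row spaces. Therefore $\|\hat B\|_*\ge\|B^*\|_*+\|\Delta_B''\|_*-\|\Delta_B'\|_*$, and the right side of \eqref{eq:basic} is at most
\begin{equation}\label{eq:cone}
\frac{\lambda_n}2\big(\|\Delta_A\|_*+3\|\Delta_B'\|_*-\|\Delta_B''\|_*\big).
\end{equation}
This quantity must be nonnegative, so adjusted-RSC applies to $\Delta$. As $\delta\le\sqrt{\kappa/2}$,
\begin{equation}\label{eq:curv}
\frac{\|\bar\cG\Delta\|}{\sqrt n}\ge\frac{\|\cG\Delta\|}{\sqrt n}-\delta\|\Delta\|\ge\big(\sqrt{2\kappa}-\delta\big)\|\Delta\|\ge\sqrt{\kappa/2}\,\|\Delta\|.
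\end{equation}
The matrix $\Delta_B'=P_1\Delta_B+(I-P_1)\Delta_BP_2$ has rank at most $2r$, and $\|\Delta_B'\|_F\le\|\Delta_B\|_F$ because $\langle\Delta_B',\Delta_B''\rangle=0$. Combining \eqref{eq:basic}--\eqref{eq:curv} gives
\[
\kappa\|\Delta\|^2\le\lambda_n\big(\|\Delta_A\|_*+3\|\Delta_B'\|_*\big)\le\lambda_n\big(\sqrt{k_1\wedge k_2}+3\sqrt{2r}\big)\|\Delta\|.\qedhere
\]
\end{proof}

\subsection{Consistency of $\hat A$}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (d)]
Put $e=\bar\FF^+(y-\bar\FF a)$ and $D=\bar\FF^+\hat\UU$. The coefficient $A$ is unpenalized, and its normal equation reads
\begin{equation}\label{eq:normal}
\vect(\Delta_A)=e-D\vect(\hat B).
\end{equation}
By \eqref{eq:exact}, $e=\bar\FF^+\UU(b-La)+\bar\FF^+\eps$. Lemma \ref{lem:key} with $M=b-La$, Assumption \ref{as:main}(c) and \eqref{eq:sizes} give
\[
\|e\|=\Op\big(\omega\|b-La\|+n^{-1/2}\big)=\Op(\alpha).
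\]
For OLS residuals $D=0$, which proves (a).

For averaged residuals $D=H^\top(\tilde\Gamma-\hat\Gamma)^\top$, so $\|D\|_2=\Op(\omega\sqrt p)$ by \eqref{eq:ols} and \eqref{eq:avg}. On $\cE$ there are two cases. If $\|\hat B\|_*\le3\|B^*\|_*$, then \eqref{eq:normal} gives
\[
\|\Delta_A\|_F\le\|e\|+3\|D\|_2\|B^*\|_*.
\]
Otherwise $\tau\le3\|B^*\|_*-\|\hat B\|_*<0$, and \eqref{eq:basic} and \eqref{eq:curv} give $\kappa\|\Delta_A\|_F^2/2\le\langle Z_A,\Delta_A\rangle$. Since $\vect(Z_A)=(\bar\FF^\top\bar\FF/n)(e-Db)$, in this case
\[
\|\Delta_A\|_F\le2\kappa^{-1}\big\|\bar\FF^\top\bar\FF/n\big\|_2\big(\|e\|+\|D\|_2\|B^*\|_*\big).
\]
Both bounds are $\Op(\alpha+\omega\sqrt p\,\|B^*\|_*)$, which proves (d).
\end{proof}

\section{Counterexamples}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In both cases \eqref{eq:normal} gives $\Delta_A=\bar\FF^+(\eps-a\UU L)$, where $|a|=\rho$. Given the weights, $\bar F_i=F_i+u_i^\top L$ is a sum of independent normal variables with variances $1$ and $\|L\|^2$. Put $t=\|L\|^2/(1+\|L\|^2)$. Given also $\bar F_i$, the variable $u_i^\top L$ has law $\mathcal N(t\bar F_i,t)$. Hence
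\[
\Delta_A=-at+\frac{\sqrt{1+a^2t}}{\|\bar\FF\|}\,\xi,\qquad\xi\sim\mathcal N(0,1).
\]
With probability greater than $0.158$, we have $|\xi|\ge1$ and the two terms do not have opposite signs. Moreover $pt\to1$ and $\|\bar\FF\|^2/n\to1$ in probability. The claim follows from $\sqrt{1+a^2t}\ge(1+\rho\sqrt t)/\sqrt2$.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:C1}]
In the Gaussian model take $\eps_i=0$, $A^*=m$ and $B^*=\one_m\one_m^\top/m$. For each $m$, the law of large numbers lets us choose $n>m$ so that adjusted-RSC holds with $\kappa=1/4$ with probability close to one. We may also keep $n\ll p^2$: for $n=m^3$, the smallest singular value of the $n\times(p+1)$ standard Gaussian matrix $[\FF\ \UU]$ exceeds $\sqrt{n/2}$ with probability tending to one. This follows from the standard bound $\mathbb P(\sigma_{\min}<\sqrt n-\sqrt{p+1}-s)\le e^{-s^2/2}$ (Davidson and Szarek, \emph{Handbook of the Geometry of Banach Spaces} I, 2001, Theorem II.13).

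Suppose first that $W_1=W_2=\one_m$. Then $\hat F_i$ is the mean entry of $X_i$, and $y_i=m\hat F_i$. Both $\tilde\Gamma$ and $\hat\Gamma$ have mean entry one, so $\langle B^*,\hat U_i\rangle=0$ and $\bar\eps=0$. Every $\lambda_n>0$ thus satisfies the tuning condition. The objective in \eqref{eq:program} vanishes at $(m,0)$, so $\hat B=0$ and $\|\hat B-B^*\|_F=1$. This contradicts \eqref{eq:cfzB} for $\lambda_n=1/200$.

Now use pre-trained weights, and let $n'\to\infty$ with $m,n,\lambda_n$ fixed. By continuity, the scores and the objective at $(m,0)$ tend to zero in probability. So the tuning condition holds with probability tending to one, and $\hat B\to0$. The contradiction persists, although $\kappa>2C_1(C_0+1)$ for $C_0=1$ and any $C_1<1/16$.
\end{proof}

\end{document}
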